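# A short proof of the Lecué–Mendelson estimation theorem for regularization methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lecué and Mendelson proved a deterministic estimation theorem for procedures of the form

$$\hat f\in\operatorname*{argmin}_{f\in F}\Big(\frac1N\sum_{i=1}^N\big(Y_i-f(X_i)\big)^2+\lambda\|f\|\Big),$$

where $F$ is convex and $\|\cdot\|$ need not be a norm. We prove this theorem in two short steps, with no auxiliary result and no loss in the constants. The estimator is shrunk towards the target $f^*$ by a factor computed from the single number $\|\hat f\|-\|f^*\|$, and this factor is shown to equal one. Neither convexity nor continuity of the regularization function is needed, and the same argument covers the case $\|f^*\|=0$.

## 1 Introduction

Let $(\mathcal X,\mu)$ be a probability space and let $F\subset L_2(\mu)$ be a **convex** class of real-valued functions. We observe $(X_i,Y_i)_{i=1}^N$ in $\mathcal X\times\mathbb R$ and wish to estimate a function $f^*\in F$. Usually the data are independent copies of a pair $(X,Y)$ with $X\sim\mu$, and $f^*$ minimizes $\mathbb E(Y-f(X))^2$ over $F$. The result discussed here is deterministic, so both the data and $f^*\in F$ may be arbitrary.

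Prior information is expressed through a regularization function $\|\cdot\|$ that one hopes is small at $f^*$. We require only one inequality of it.

**Assumption 1.1** *The function $\|\cdot\|:F\to[0,\infty)$ satisfies, for some $\eta_1\ge1$, all $f,g\in F$ and all $\tau\in[0,1]$,*

$$\|(1-\tau)f+\tau g\|\le\eta_1\big((1-\tau)\|f\|+\tau\|g\|\big).\tag{1.1}$$

This is weaker than Assumption 1.1 of Lecué and Mendelson [4], which asks for convexity, a triangle inequality with constant $\eta_1$, the bound $\|\tau f\|\le\tau\|f\|$ and continuity along rays. Indeed, convexity alone gives (1.1) for every $\eta_1\ge1$. The examples in [4] also include non-convex quasi-norms, such as $\ell_p$ for $p<1$. These satisfy (1.1) with the same $\eta_1$, by the quasi-triangle inequality applied to $(1-\tau)f$ and $\tau g$.

Given $\lambda>0$, a **regularized empirical risk minimizer** (RERM) is any

$$\hat f\in\operatorname*{argmin}_{f\in F}\big(P_N(Y-f)^2+\lambda\|f\|\big),\tag{1.2}$$

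where $P_N$ is the average over the data. The main theorem of [4] bounds both $\|\hat f-f^*\|_{L_2}$ and $\|\hat f\|$. Its difficulty is that the hypotheses control the data only on a sub-model of $F$, which is not known in advance to contain $\hat f$.

The proof in [4, Section 8] excludes regions of $F$ one after another. It takes a proposition and six lemmas, three for $\|f^*\|>0$ and three for $\|f^*\|=0$. The later variant [5, Theorem 1.9], modelled on [6, Theorem 3.2], is proved in three stages. The criterion in (1.2) is bounded below on a sphere $\{f:\|f-f^*\|=R\}$, a homogeneity inequality for the penalty carries this bound to the exterior, and then the interior is examined. The case $\|f^*\|=0$ is reached there by a limit, under an additional assumption on the rate. For Lipschitz losses and convex penalties, [2, 3] use a related reduction to the boundary of a neighbourhood of $f^*$.

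The closest idea to ours is the convexity argument of van de Geer (cf. [8] and [1, Chapter 6]). She replaces the estimator by a convex combination of the estimator and the target, which inherits the basic inequality because the criterion is convex. A bound on this combination then localizes the estimator itself. We borrow this shrinking device.

All these arguments localize in terms of $\|f-f^*\|$, whereas the criterion involves $\|f\|-\|f^*\|$, and work is needed to pass from one to the other. We compute the shrinking factor directly from $\|\hat f\|-\|f^*\|$ and evaluate the criterion only at $\hat f$ and $f^*$. The quantity $\|f-f^*\|$ then never appears. This removes the search for a point on a sphere, the reverse triangle inequality and the homogeneity inequality for the criterion.

We now recall the hypotheses of [4]. Let $\zeta=Y-f^*(X)$ be the noise and, for $R,s\ge0$, put

$$F_R=\{f\in F:\|f\|\le R\},\qquad \phi_N(R,s)=\sup\big\{P_N\zeta(f-f^*):f\in F_R,\ \|f-f^*\|_{L_2}\le s\big\}.$$

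The function $\phi_N$ is non-decreasing in each variable. Fix constants $\kappa_0>0$ and $\kappa_1\ge0$, and non-negative functions $s_Q$, $s_L$ and $s\ge\max(s_Q,s_L)$. The next two properties concern the quadratic and the linear part of the excess loss. The first is the one supplied by the small ball method of [7].

**Definition 1.1** *Property $(\mathbf Q(R))$ holds if $P_N(f-f^*)^2\ge\kappa_0\|f-f^*\|_{L_2}^2$ for every $f\in F_R$ with $\|f-f^*\|_{L_2}\ge s_Q(R)$.*

**Definition 1.2** *Property $(\mathbf L(R))$ holds if either $s_L(R)>0$ and $\phi_N(R,s_L(R))\le\kappa_1s_L(R)^2$, or $s_L(R)=0$ and $\phi_N(R,\cdot)\le0$.*

The regularization parameter is calibrated as in [4].

**Assumption 1.2** *With $\rho=\|f^*\|$ and given constants $R^*,c_0,C_0$:*

*i)* $\;2\lambda\rho\le\kappa_0c_0^2\,s^2(\eta_1^2C_0\rho)$;

*ii) if $\rho>0$, then*

$$\frac{C_0-2\eta_1-1}{2\eta_1}\,\lambda\ge\frac{\phi_N\big(\eta_1C_0\rho,\,c_0s(\eta_1^2C_0\rho)\big)}{\rho};$$

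*iii) if $\rho=0$, then*

$$\frac{\lambda}{2\eta_1}\ge\sup_{0<u\le\eta_1C_0R^*}\frac{\phi_N\big(\eta_1u,\,c_0s(\eta_1^2C_0R^*)\big)}{u}.$$

**Theorem A:** *Let $\|\cdot\|$ satisfy Assumption 1.1. Let $C_0>2\eta_1+1$, $R^*>0$ and $c_0\ge\max(4\kappa_1/\kappa_0,1)$. Suppose that $(\mathbf Q(\eta_1^2C_0\|f^*\|))$, $(\mathbf L(\eta_1^2C_0\|f^*\|))$ and $(\mathbf L(\eta_1^2C_0R^*))$ hold, and that $\lambda>0$ satisfies Assumption 1.2. Then every RERM $\hat f$ satisfies:*

*A)* $\;\|\hat f-f^*\|_{L_2}\le c_0\,s\big(\eta_1^2C_0\|f^*\|\big)$,

*B)* $\;\|\hat f\|\le C_0\|f^*\|$.

This contains Theorem A of [4]. That statement assumes more of $\|\cdot\|$, also requires $(\mathbf Q(\eta_1^2C_0R^*))$, and has the larger bound $\eta_1C_0\|f^*\|$ in B). Verifying the hypotheses with high probability is a separate task, which is not part of Theorem A and is not considered here.

We have made explicit two conventions that the proof in [4] also uses. Point *ii)*, which divides by $\rho$, is imposed only for $\rho>0$, and $\lambda$ is positive. The latter is necessary. Take $\mu$ uniform on $\{0,1\}$, $F=L_2$ with its own norm, $Y=f^*=1$ and all $X_i=0$. The other hypotheses hold with $\lambda=0$, $s_L=0$ and $s(R)=s_Q(R)=R+2$, yet $\hat f(1)$ is arbitrary.

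Section 2 contains the proof, followed by two remarks on what else it gives.

**Notation.** We write $L_2=L_2(\mu)$ and $\sup\emptyset=-\infty$. The symbol $\|\cdot\|$ without a subscript always denotes the regularization function.

## 2 Proof of Theorem A

Let $\rho=\|f^*\|$, $R=\eta_1^2C_0\rho$ and $r=c_0s(R)$. With $h=\hat f-f^*$, set

$$a=P_Nh^2,\qquad b=P_N\zeta h,\qquad d=\|h\|_{L_2},\qquad v=\|\hat f\|-\rho\ge-\rho .$$

Comparing the values of the criterion in (1.2) at $\hat f$ and $f^*$ gives

$$a+\lambda v\le2b.\tag{2.1}$$

For $\tau\in[0,1]$, the function $f^*+\tau h$ belongs to $F_{\eta_1(\rho+\tau v)}$, by the convexity of $F$ and (1.1). Hence

$$\tau b\le\phi_N\big(\eta_1(\rho+\tau v),\,\tau d\big).\tag{2.2}$$

**Let $t$ be the largest number in $[0,1]$ such that $tv\le(C_0-1)\rho$.** Then $\eta_1(\rho+\tau v)\le R$ for all $\tau\in[0,t]$. We show that $td\le r$, and then that $t=1$.

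**Step 1: $td\le r$.** Suppose that $td>r$. Then $d>r$, and $td$ exceeds both $s_Q(R)$ and $s_L(R)$ because $c_0\ge1$. Property $(\mathbf Q(R))$ applied to $f^*+th$ gives $a\ge\kappa_0d^2$. Property $(\mathbf L(R))$ and (2.2) at $\tau=s_L(R)/d\le t$ (or at $\tau=t$ if $s_L(R)=0$) give $b\le\kappa_1s_L(R)d\le\kappa_0rd/4$. By (2.1) and point *i)*,

$$\kappa_0d^2\le a\le2b+\lambda\rho\le\frac{\kappa_0}{2}\,(rd+r^2)<\kappa_0d^2,$$

a contradiction.

**Step 2: $t=1$.** Suppose that $t<1$, so that $v>0$ and $tv=(C_0-1)\rho$. If $a=0$, then $h$ vanishes on the sample and $b=0$, contrary to (2.1). Thus $a>0$, and (2.1) and (2.2) give

$$\lambda\tau v<2\phi_N\big(\eta_1(\rho+\tau v),\,\tau d\big)\qquad\text{for all }\tau\in(0,1].\tag{2.3}$$

If $\rho>0$, then $t>0$ and we take $\tau=t$. By Step 1 we obtain $\lambda(C_0-1)\rho<2\phi_N(\eta_1C_0\rho,r)$. This contradicts point *ii)*, since $(C_0-2\eta_1-1)/\eta_1\le C_0-1$.

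If $\rho=0$, take $\tau>0$ small. The right-hand side of (2.3) is then at most $\lambda\tau v/\eta_1$ when $s(\eta_1^2C_0R^*)>0$, by point *iii)* with $u=\tau v$. It is at most $0$ when $s(\eta_1^2C_0R^*)=0$, by $(\mathbf L(\eta_1^2C_0R^*))$. Either bound contradicts (2.3).

Therefore $t=1$. Step 1 now reads $d\le r$, which is A), and the definition of $t$ gives $v\le(C_0-1)\rho$, which is B). ■

Two elementary ingredients above also occur in [4]: the rescaling to the level $s_L(R)$ (Proposition 8.1 there), and the observation that $a=0$ forces $b=0$ (proof of Lemma 8.3 there).

**Remark 2.1** The definition of $\hat f$ entered only through (2.1). The theorem therefore holds for every $\hat f\in F$ whose criterion does not exceed that of $f^*$. Also, point *ii)* was used only in the weaker form

$$2\phi_N(\eta_1C_0\rho,r)\le(C_0-1)\lambda\rho,$$

and with this form the proof is valid for every $C_0>1$.

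**Remark 2.2** The same choice of $t$ replaces the three stages in the proof of [5, Lemma 2.1], where the sub-model is centred at $f^*$. There $\|\cdot\|$ is an even function on a linear space, with $\|f+g\|\le\eta_1(\|f\|+\|g\|)$ and $\|\tau f\|\le\tau\|f\|$ for $\tau\in[0,1]$. One is given $R>0$ with $R\ge5\eta_1\rho$, and numbers $\theta>0$ and $r_0\ge0$. Put $\delta=3R/(5\eta_1)$. On the event considered in [5], every $g\in F-f^*$ with $\|g\|\le R$ satisfies

$$\begin{aligned}
&P_Ng^2\ge\theta\|g\|_{L_2}^2\ \text{ and }\ P_N\zeta g\le\tfrac{\theta}{4}\|g\|_{L_2}^2&&\text{if }\|g\|_{L_2}>r_0,\\
&2P_N\zeta g<\lambda\delta&&\text{if }\|g\|_{L_2}\le r_0.
\end{aligned}$$

Let $t$ be the largest number in $(0,1]$ with $tv\le\delta$. Then $\|th\|\le\eta_1t(v+2\rho)\le R$, so these bounds apply to $g=th$. If $td>r_0$, then (2.1) gives $\theta d^2/2\le a-2b\le\lambda\rho$. If $td\le r_0$, it gives $\lambda tv\le2tb<\lambda\delta$, so $t=1$. In both cases $d^2\le\max(r_0^2,2\lambda\rho/\theta)$, which is the conclusion of that lemma.

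## References

[1] Peter Bühlmann and Sara van de Geer. *Statistics for High-Dimensional Data: Methods, Theory and Applications.* Springer, Heidelberg, 2011.

[2] Geoffrey Chinot. Robust learning and complexity dependent bounds for regularized problems. arXiv:1902.02238, 2019.

[3] Geoffrey Chinot, Guillaume Lecué, and Matthieu Lerasle. Robust high dimensional learning for Lipschitz and convex losses. *J. Mach. Learn. Res.*, 21, 2020. arXiv:1905.04281.

[4] Guillaume Lecué and Shahar Mendelson. Estimation properties of regularization methods under the small ball property. Manuscript, August 22, 2014.

[5] Guillaume Lecué and Shahar Mendelson. Regularization and the small-ball method II: complexity dependent error rates. *J. Mach. Learn. Res.*, 18(146):1–48, 2017. Statements are numbered as in arXiv:1608.07681.

[6] Guillaume Lecué and Shahar Mendelson. Regularization and the small-ball method I: sparse recovery. *Ann. Statist.*, 46(2):611–641, 2018. Statements are numbered as in arXiv:1601.05584.

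[7] Shahar Mendelson. Learning without concentration. *J. ACM*, 62(3), 2015. arXiv:1401.0304.

[8] Sara A. van de Geer. High-dimensional generalized linear models and the lasso. *Ann. Statist.*, 36(2):614–645, 2008.
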